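# On Rectilinear Full Steiner Trees of Uniformly Random Points: Linear Generation and Exponential Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact programs for the rectilinear Steiner problem first generate full Steiner trees (FSTs) and then concatenate some of them. It has long been observed that random points give only a linear number of FSTs. The best known bound, $O(n\pi^k)$ for those with $k$ terminals, does not explain this. For $n$ independent uniform points in a square, we prove that the expected number of $k$-terminal FSTs of Hwang form passing a simple empty-region test is $O(n\cdot 0.996^k)$. So a set of FSTs that contains a Steiner minimal tree has linear expected size, and we generate it in linear expected time on a real RAM with the floor function. For the same inputs, with high probability, every branch-and-bound tree that branches on single FSTs and uses the hypergraph relaxation without further cuts has $2^{\Omega(n)}$ nodes. After a bottleneck test, this relaxation differs by a constant factor both from the optimum and from the directed cut relaxation.

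**Keywords:** Steiner problem; Full Steiner tree; Probabilistic analysis; Relaxation

## 1 Introduction

The rectilinear Steiner problem asks for a shortest network of horizontal and vertical segments connecting $n$ given points in the plane, the terminals. Such a network is a Steiner minimal tree (SMT). The problem is $\mathcal{NP}$-hard (Garey and Johnson [4]), but instances with thousands of terminals are solved exactly by a two-phase method (Warme, Winter and Zachariasen [10]). The generation phase lists full Steiner trees, i.e. trees whose terminals are their leaves, and discards those that violate necessary conditions for optimality. The concatenation phase assembles an SMT from the survivors. It does so either as a minimum spanning tree in a hypergraph (Warme [9]) or as a Steiner tree in the union of the FSTs (Polzin and Vahdati Daneshmand [8]).

The method depends on the first phase producing few trees. In the worst case the usual conditions leave exponentially many (Fößmeier and Kaufmann [2]). On random points, Zachariasen [12] observed about $4n$, and this linear behaviour is the starting point of [8]. The known explanations cover only small FSTs. For fixed $k$, the expected number with $k$ terminals was bounded by $O(n(\log\log n)^{k-2})$ in [12]. Wulff-Nilsen [11] improved this to $O(n\pi^k)$. Both bounds grow with $k$, while an exact algorithm must admit FSTs of every size. We know of no earlier polynomial bound on the expected total.

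In this paper we prove the linear bound for uniformly random points in a square. The expected number of surviving FSTs with $k$ terminals decreases exponentially in $k$ (Theorem 1). They can all be generated in linear expected time, and their union is a graph of linear expected size (Theorem 2). The test we use is a uniform version of the familiar empty-region conditions [2, 12]. The new part is the count. We divide the empty region of an FST into cells that depend on four lengths each. A generalized Hölder inequality then reduces the problem to showing that one integral is less than 4, and we bound this integral by $4/3+3\sqrt2\arctan(1/\sqrt2)=3.944\ldots$

We then turn to concatenation. In [8], the hypergraph relaxation and the directed cut relaxation had the same value on all but four of 86 instances, and both were very close to the optimum. We show that this does not persist for large random instances. For the FSTs passing a bottleneck test, the three values are separated by constant factors, and plain branch-and-bound on the hypergraph relaxation takes exponential time (Theorem 3). This part follows the approach of Frieze and Pegden [3] to the traveling salesman problem, which is to find many copies of a fixed bad configuration. Our configurations are built from rows of grid points as in [4], and their fractional solutions are modelled on Examples 1 and 2 of [8].

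### 1.1 Definitions

Let $R$ consist of $n$ independent uniform points in $Q=[0,\sqrt n]^2$. Almost surely no two of them share a coordinate, and we assume this throughout. All distances $d(\cdot,\cdot)$ are rectilinear. We identify an FST $T$ with its set of terminals when convenient, and write $c_T$ for its length. We put $t_+=\max(t,0)$.

A **Hwang tree of type (i)** is, up to one of the eight symmetries of the square, a tree of the following form. Its terminals are $z_i=(x_i,y_i)$, $0\le i\le m$, where $m\ge1$ and

$$g_i:=x_{i+1}-x_i>0\quad(0\le i<m),\qquad h_i:=(-1)^{i+1}(y_i-y_0)>0\quad(1\le i\le m).$$

A horizontal **spine** runs from $z_0$ to $(x_m,y_0)$, and a vertical **leg** joins $z_i$ to $s_i=(x_i,y_0)$ for each $i\ge1$. A Hwang tree of **type (ii)** has one more terminal $z^*$, joined to an interior point of the last leg by a horizontal segment pointing to the right. We use the following theorem of Hwang [7] (see also [12]): *if no two terminals share a coordinate, some SMT is a concatenation of Hwang trees.*

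The **edges** of a Hwang tree are the straight segments between neighbouring terminals, branching points and corners. Let $\sigma$ be an edge, or a segment contained in an edge. Deleting its interior leaves two components $T'$ and $T''$, the **sides** of $\sigma$. The **forbidden region** $U(T)$ consists of all points that, for some edge $\sigma$, are at distance less than $|\sigma|$ from both sides. We consider two sets of FSTs:

- $F$ is the set of Hwang trees on terminals of $R$ with $U(T)\cap R=\emptyset$.
- $F^*\subseteq F$ is the set of those passing the **bottleneck test**. This means that for no segment $\sigma$ of an edge are there terminals $p_1,\dots,p_j$, $j\ge1$, such that $d(T',p_1)$, all $d(p_i,p_{i+1})$ and $d(p_j,T'')$ are less than $|\sigma|$.

For $H\in\{F,F^*\}$, the hypergraph formulation of the concatenation problem [9] is

$$
\begin{aligned}
\boxed{P_{FST}}\qquad \sum_{T\in H}c_TX_T&\to\min,\\
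\sum_{T\in H}(|T|-1)X_T&=|R|-1, &&(1.1)\\
\sum_{T\in H}(|T\cap S|-1)_+X_T&\le|S|-1\quad(\emptyset\ne S\subset R), &&(1.2)\\
X_T&\in\{0,1\}\quad(T\in H). &&(1.3)
\end{aligned}
$$

Its linear relaxation is $LP_{FST}$, and $v(\cdot)$ denotes the optimal value of a program.

Let $G(H)$ be the plane graph formed by the union of the trees in $H$, with overlapping parts identified. The **directed cut relaxation** $LP_C$ asks for nonnegative capacities of minimum cost on the bidirected version of $G(H)$ that support a unit flow from a root terminal to each other terminal. Its value does not depend on the root (Goemans and Myung [5]), and $v(LP_C)\le v(LP_{FST})$ by [8, Lemmas 2–4].

## 2 Forbidden Regions of Full Steiner Trees

We first check that the tests are valid.

**Lemma 1** Every Hwang tree that is an FST of an SMT belongs to $F^*$. So does each L-shaped drawing of an edge of a minimum spanning tree of $R$.

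**Proof:** Deleting $\sigma$ splits the SMT into two components. One step of a sequence violating the bottleneck test would reconnect them at cost less than $|\sigma|$. For an L-shaped tree on $z,z'$, such a sequence would join $z$ to $z'$ through terminals by steps shorter than $d(z,z')$. This is impossible for an edge of a minimum spanning tree. □

Hence $F^*$ and $F$ both contain the FSTs of an SMT, and both have at least $n-1$ members.

Let $A(T)$ be the area of $U(T)\cap Q$. For every edge $\sigma$, the open diamond with diagonal $\sigma$ is forbidden. Since $|\sigma|\le\sqrt n$, one of its two halves lies in $Q$. Therefore

$$A(T)\ge \ell^2/4,\qquad\text{where $\ell$ is the length of a longest edge of }T. \tag{2}$$

We also need a bound that adds up along the spine. For $1\le i\le m-3$, the $i$-th **cell** is the part of $Q$ with $x_i<x<x_{i+2}$ on the same side of the spine as $z_i$ and $z_{i+2}$. The cells are pairwise disjoint. The parameters of the $i$-th cell are $(g,h,g',h')=(g_i,h_i,g_{i+1},h_{i+2})$. Its height $Y$ is the distance from the spine to the corresponding side of $Q$.

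Call a pair $(g,h)$ **flat** if $h<g$ and **steep** otherwise. Define

$$
q_Y(g,h)=\begin{cases} gh & \text{if $(g,h)$ is steep},\\ (g+h)^2/4 & \text{if it is flat and } g+h\le 2Y,\\ Y(g+h)-Y^2 & \text{if it is flat and } g+h>2Y,\end{cases}
$$

$$\xi(g,h,g',h')=\int_{\max(g,h')<y<h}\min(y-g,\,g')\,dy,$$

$$B_Y=q_Y(g,h)+q_Y(g',h')+\xi(g,h,g',h')+\xi(g',h',g,h),$$

$$\Omega_Y=\{(g,h,g',h')\in(0,\infty)^4:\ h,h'\le Y,\ \min(h,h')\le g+g'\}.$$

**Lemma 2** Let $T\subseteq Q$ be a Hwang tree none of whose own terminals lies in $U(T)$. Then the parameters of each cell lie in $\Omega_Y$, and the part of $U(T)$ in that cell has area at least $B_Y$.

**Proof:** The argument uses only the path from $z_i$ to $z_{i+2}$, so by symmetry we may assume $h\ge h'$. Then the last term of $B_Y$ is zero. Put $W=g+g'$.

If $h'>W$, then $d(z_{i+2},z_i)=W+h-h'<h$, so leg $i$ forbids $z_{i+2}$. This proves the first claim.

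Describe a point of the cell by its height $y$ over the spine and its horizontal distances $u$ from leg $i$ and $v=W-u$ from leg $i+2$. The following points are forbidden.

(a) Those with $u<y<h$. Their distance to $z_i$ is $u+h-y<h$, and their distance to the spine is $y<h$. So leg $i$ forbids them.

(b) Those with $y<u$ and $u+(y-h)_+<g$. Their distance to leg $i$ is less than $g$, and their distance to $s_{i+1}$ is $g-u+y<g$. So the edge $s_is_{i+1}$ forbids them.

(c) Those with $h'<y<h$ and $g<v<g'+h'-y$. Their distance to leg $i$ is $W-v<g'$, and their distance to $z_{i+2}$ is $v+y-h'<g'$. So the edge $s_{i+1}s_{i+2}$ forbids them.

Let $D$ be the union of the rectangle $\{u<g,\ y<h\}$ and the possibly empty triangle $\{y>h,\ y<u<g+h-y\}$. Up to a null set, (a) and (b) cover $D$. The area of $D$ below height $Y$ is $q_Y(g,h)$. In the same way we obtain a forbidden set $D'\subseteq\{v<g'\}$ with area $q_Y(g',h')$ below height $Y$.

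Now fix $y$ with $\max(g,h')<y<h$. We find a forbidden interval at height $y$, outside $D\cup D'$, of length at least $\min(y-g,g')$. There are two cases.

(I) If $y<g'+h'-y$, then $D'$ occupies the interval $y<v<g'+h'-y$. By (c), the interval $g<v<y$ is forbidden as well. It lies in $\{v<g'\}$, so it misses $D$.

(II) Otherwise $D'$ does not reach height $y$. By (a), the interval $g<u<\min(y,W)$ is forbidden.

Integrating over $y$ gives the term $\xi(g,h,g',h')$. □

The next lemma is the central estimate. It holds for every height $Y$, so trees running along the boundary of $Q$ need no separate treatment.

**Lemma 3** For every $Y\in(0,\infty]$,

$$I_Y:=\int_{\Omega_Y}e^{-B_Y}\le\frac43+3\sqrt2\arctan\frac1{\sqrt2}<3.95.$$

**Proof:** We first show $I_Y\le I_\infty$. Define a map $\varphi$ on pairs $(g,h)$ with $h<Y$. It is the identity unless the pair is flat and $g+h>2Y$. In that case put $q=q_Y(g,h)>Y^2$ and let $\varphi(g,h)=(\tilde g,\tilde h)$, where

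$$\tilde g+\tilde h=2\sqrt q,\qquad \tilde h=h\sqrt q/Y.$$

In the coordinates $(g+h,h)$, the Jacobian matrix is triangular with diagonal entries $Y/\sqrt q$ and $\sqrt q/Y$. The image is again flat with $\tilde g+\tilde h>2Y$. So $\varphi$ is injective and preserves area, and $q_\infty\circ\varphi=q_Y$. Moreover $\tilde h\ge h$. Since $g+h=Y+q/Y\ge2\sqrt q$, we also have $\tilde g\le g$.

Apply $\varphi$ to both pairs of a point of $\Omega_Y$. The result lies in $\Omega_\infty$, because $\min(h,h')\le g+g'$ holds automatically when one pair is flat. The term $\xi(g,h,g',h')$ vanishes if $(g,h)$ is flat. If $(g,h)$ is steep, it is fixed by $\varphi$, and the term does not increase when $h'$ increases and $g'$ decreases. The same holds for the other $\xi$-term. Hence $B_\infty\circ(\varphi\times\varphi)\le B_Y$, and $I_Y\le I_\infty$.

From now on $Y=\infty$, so $q(g,h)=gh+(g-h)_+^2/4$. We split $\Omega_\infty$ into three parts.

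**I) Both pairs are flat.** With $t=g+h$, the contribution is

$$\Big(\int_0^\infty \frac t2\,e^{-t^2/4}\,dt\Big)^2=1.$$

**II) The pair with the longer leg is flat and the other is steep.** For $h\ge h'$ this means $g'\le h'\le h<g$. Use $B_\infty\ge(g+h)^2/4$. The admissible pairs $(g',h')$ fill an area $h^2/2$. Counting both orders of $h,h'$, the contribution is at most

$$2\int_0^\infty\frac{(t/2)^3}{6}\,e^{-t^2/4}\,dt=\frac13 .$$

**III) The pair with the longer leg is steep.** Again take $h\ge h'$ and double the result. The function $B_\infty$ is homogeneous of degree 2. Scaling all four variables by $W=g+g'$ has Jacobian $W^3$, and $2\int_0^\infty W^3e^{-bW^2}dW=b^{-2}$. So the contribution equals

$$\int B_\infty(g,h,1-g,h')^{-2}\,dg\,dh'\,dh\qquad\text{over }\ 0<g,h'<1,\quad h>h_0:=\max(g,h'). \tag{3}$$

In this domain,

$$B_\infty=\beta+\int_0^h\min(y,1)\,dy,\qquad\text{where }\ \beta=q(1-g,h')+gh_0-h_0^2/2 .$$

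We claim that $\beta\ge(1+2h')/6$. For $g\le h'$ we have $\beta=h'-h'^2/2+(1-g-h')_+^2/4$, which is nonincreasing in $g$. So it suffices to treat $g\ge h'$, where

$$\beta=(1-g)h'+g^2/2+(1-g-h')_+^2/4 .$$

If $h'\ge1/3$, the first two terms add up to at least

$$h'-\frac{h'^2}{2}=\frac{1+2h'}6+\frac{(3h'-1)(1-h')}{6}\ge\frac{1+2h'}6 .$$

If $h'<1/3$, the whole expression is convex in $g$, and its derivative vanishes at $g=(1+h')/3$. Its value there is $(1+h')^2/6\ge(1+2h')/6$. This proves the claim.

For $h\le1$ we get $B_\infty\ge(1+2h'+3h^2)/6$, with $g$ and $h'$ ranging over $(0,h)$. This part of (3) is at most

$$\int_0^1\Big(\frac{18h}{1+3h^2}-\frac{18h}{1+2h+3h^2}\Big)dh=3\ln\frac23+3\sqrt2\Big(\arctan 2\sqrt2-\arctan\frac1{\sqrt2}\Big).$$

For $h>1$ we get $B_\infty\ge(2+h')/3+(h-1)$. This part is at most

$$\int_0^1\frac{3\,dh'}{2+h'}=3\ln\frac32 .$$

The logarithms cancel, and $\arctan2\sqrt2=2\arctan(1/\sqrt2)$. So (3) is at most $3\sqrt2\arctan(1/\sqrt2)$. Adding the three parts and using $\arctan(1/\sqrt2)<0.616$ proves the lemma. □

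## 3 The Generation Phase: Number of Trees and Running Time

Fix a symmetry, a type and a number $k\ge2$ of terminals. Let $\mathcal T_k\subseteq Q^k$ be the set of tuples $(z_0,\dots,z_m)$, or $(z_0,\dots,z_m,z^*)$, that form such a Hwang tree $T$ and contain no point of $U(T)$.

We use a special case of Finner's inequality [1]. *If $f_1,\dots,f_J$ are nonnegative measurable functions of some real variables, and every variable occurs in exactly two of them, then*

$$\int\prod_jf_j\le\prod_j\Big(\int f_j^2\Big)^{1/2}, \tag{4}$$

*where each integral on the right is over the variables of $f_j$.*

**Lemma 4** $\displaystyle\int_{\mathcal T_k}e^{-0.999A(T)}=O(n\cdot0.9958^k)$, uniformly in $n$ and $k$.

**Proof:** Take as variables $z_0$, the $g_i$, the $h_i$ and, for type (ii), the height and length of the segment to $z^*$. This substitution has Jacobian 1. Fix $z_0$. This fixes the heights of all cells.

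Each $g_i$ with $2\le i\le m-3$ and each $h_i$ with $3\le i\le m-3$ is a parameter of exactly two cells. Call the other variables exceptional. There are at most 11 of them, and each occurs in at most one cell. Each is at most $2\ell$, so by (2) the sum of their squares is at most $176A(T)$. With Lemma 2, the integrand is therefore at most

$$\prod_{\text{cells}}\mathbf 1_{\Omega_Y}\,e^{-0.998B_Y}\ \cdot\prod_{t\text{ exceptional}}e^{-t^2/176000}.$$

If an exceptional variable occurs in no cell, split its Gaussian factor into two equal factors. Now (4) applies, and the Gaussian factors contribute $O(1)$. By scaling and Lemma 3, each cell contributes

$$\Big(\int_{\Omega_Y}e^{-1.996B_Y}\Big)^{1/2}=\frac{(I_{Y\sqrt{1.996}})^{1/2}}{1.996}<\frac{\sqrt{3.95}}{1.996}<0.9958 .$$

There are at least $k-5$ cells. Integration over $z_0$ gives the factor $n$. □

**Theorem 1** For $n$ independent uniform points in a square, the expected number of trees in $F$ with $k$ terminals is at most $Cn\cdot0.996^k$, where $C$ is an absolute constant. Consequently $\mathbb E|F|=\Theta(n)$ and $\mathbb E\sum_{T\in F}|T|=\Theta(n)$. With probability $1-O(1/n)$, every tree in $F$ has $O(\log n)$ terminals.

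**Proof:** There are $n!/(n-k)!$ ordered $k$-tuples of terminals, each with density $n^{-k}$ on $Q^k$. A tuple in $\mathcal T_k$ gives a member of $F$ with probability $(1-A(T)/n)^{n-k}$. For $0\le A\le n$ we have

$$\frac{n!}{(n-k)!\,n^k}\Big(1-\frac An\Big)^{n-k}=e^{-A}\,\frac{e^{-(n-A)}(n-A)^{n-k}/(n-k)!}{e^{-n}n^n/n!}\le e\sqrt k\;e^{-A}. \tag{5}$$

Indeed, the numerator is largest for $A=k$, and by Stirling's bounds it is then at most $(n-k+1)^{-1/2}$. The denominator is at least $1/(e\sqrt n)$, and $n\le k(n-k+1)$.

Now apply Lemma 4 and sum over the eight symmetries and two types. The first claim follows, since $\sqrt k\,0.9958^k=O(0.996^k)$. The others follow by summing over $k$, by Markov's inequality, and from $|F|\ge n-1$. □

To generate $F$, we grow the trees leg by leg, as in [12]. Deleting the last leg and the last spine edge of a tree in $F$, together with $z^*$ if present, leaves a single terminal or a tree of type (i) in $F$. This holds because the remaining edges are unchanged and their sides only shrink. So it suffices to find all extensions of a given tree.

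Divide $Q$ into $2^J\times2^J$ square **buckets** of side $b\in[1,2)$. Group them dyadically into **boxes** of side $2^jb$, $0\le j\le J$, and put $r_j=6\cdot2^jb$. Let $T$ be a Hwang tree or a single terminal $z_0$, and let $p$ be the end of its spine ($p=z_0$ and $c_T=0$ in the latter case). Define:

- $r(T)$ as the least $r_j$ such that every box of side $2^jb$ within distance $3r_j$ of $p$ has a terminal in its interior;
- $N(T)$ as the number of terminals and buckets within distance $10(c_T+r(T))$ of $z_0$.

The value $r(T)$ exists almost surely, since $j=J$ qualifies. Note that $|T|\le N(T)$.

**Lemma 5** For every fixed $a\ge1$, the sum of $N(T)^a$ over all trees in $F$ and all single terminals has expectation $O(n)$.

**Proof:** Fix the $k$ terminals of $T$ and let the other $n-k$ be uniform. We claim that for every fixed $\gamma\ge1$,

$$\mathbb E\,N(T)^\gamma=O\big((k+c_T)^{2\gamma}\big). \tag{6}$$

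For $k>n/2$ this holds because $N(T)\le2n$. Otherwise, $r(T)>r_j$ requires one of $O(1)$ boxes of area at least $4^j$ to be empty, which has probability $O(e^{-4^j/2})$. The number of other terminals and of buckets within a fixed distance $t$ of $z_0$ has $2\gamma$-th moment $O((1+t)^{4\gamma})$. Summing over the possible values of $r(T)$ and applying the Cauchy–Schwarz inequality to each term gives (6). In particular, the single terminals contribute $O(n)$.

For $T\in\mathcal T_k$, write $A=A(T)$. Hölder's inequality with exponents $1/0.9995$ and $2000$, together with (6) and Bernoulli's inequality, gives

$$\mathbb E\big[\mathbf 1_{T\in F}\,N(T)^a\big]\le(1-0.9995A/n)^{n-k}\cdot O\big((k+c_T)^{2a}\big).$$

The tree has fewer than $2k$ edges, so $c_T\le4k\sqrt A$ by (2). Hence $(k+c_T)^{2a}=O(k^{2a}e^{0.0005A})$. By (5) and Lemma 4, the expected sum is $O(n\sum_kk^{2a+1/2}\,0.9958^k)=O(n)$. □

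**Theorem 2** For $n$ independent uniform points in a square, $F$ can be listed in expected time $O(n)$ on a real RAM with the floor function. The graph $G(F)$, which contains an SMT, has $O(n)$ vertices and edges in expectation.

**Proof:** Suppose that an extension of $T$ by one leg, and possibly $z^*$, belongs to $F$. We show that all its new edges are shorter than $r=r(T)$.

Otherwise, take a first new edge of length at least $r$, as seen from $p$. It starts within distance $2r$ of $p$. The diamond on its initial piece of length $r$ is forbidden, and one half of this diamond lies in $Q$. This half contains an open square of side $r/3$, hence the interior of a box of side $r/6$ within distance $3r$ of $p$. That contradicts the definition of $r$. So the new terminals lie within distance $3r$ of $p$.

The algorithm first distributes the terminals to the buckets and marks the nonempty boxes, in time $O(n)$. It starts from every terminal under each of the eight symmetries. A tree $T$ is processed as follows:

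1. Compute $r=r(T)$, in constant time per box size.
2. Form all extensions of $T$ by one leg, with or without $z^*$, using terminals within distance $3r$ of $p$.
3. Output the extensions that belong to $F$, and process those of type (i) recursively.

There are $O(N(T)^2)$ candidates, each with $O(N(T))$ edges. Their forbidden regions lie within distance $2c_T+9r$ of $z_0$, so each can be tested in time $O(N(T)^3)$. Every member of $F$ is produced, and only $O(1)$ times. By Lemma 5 with $a=5$, the expected time is $O(n)$.

For the second claim, let $\lambda_z$ be the largest length of a tree in $F$ containing the terminal $z$. Every edge of a Hwang tree lies on a straight segment of the tree that ends in a terminal. So each nonterminal vertex of $G(F)$ lies on the horizontal line of a terminal $z$ and the vertical line of a terminal $z'$ with $d(z,z')\le\lambda_z+\lambda_{z'}$. Charge it to the one with the larger $\lambda$. This gives at most $2\sum_{T\in F}|T|\,N(T)$ such vertices. All degrees are at most 4, so Lemma 5 applies again. □

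## 4 The Concatenation Phase: Relaxations and Branch-and-Bound

We use two configurations of integer points. Put $\mu=20$ and $M=100\mu$. The **frame** is the boundary of $[-2M,2M]\times[-M,0]$. The **tail** is the segment from $(2M,-M)$ to $(8M,-M)$. The **ring** is the boundary of $[-8M,8M]^2$. Each configuration contains all integer points of the tail and the ring, and further points as follows.

**Example 1** Take the integer points of the frame, of the three segments from $(jM,0)$ to $(jM,M)$ for $j=-1,0,1$, and of the segment from $(-M,M)$ to $(M,M)$. Delete those at distance less than $\mu$ from one of the three **holes** $(jM,0)$. At each hole, three rows of points now end in **tips** at distance $\mu$ to the left, to the right and above.

**Example 2** Take the integer points of the frame, except those strictly between the two **tips** $(\pm4\mu,0)$. Add the points $a_0=(0,-\mu)$ and $a_\pm=(\pm2\mu,\mu)$.

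Let $w=(5M,-M)$. The **block** $K$ is the configuration without the ring and without the part of the tail to the right of $w$. In both examples, the pairs at distance 1 form a forest on $K$ with four components, which we call **classes**. Different classes are at least $2\mu$ apart in Example 1 and at least $3\mu$ apart in Example 2.

Move the points slightly, so that no two share a coordinate and the tail rises strictly from left to right. Around the new positions choose disjoint discs so small that the tail still rises for every choice of one point per disc. We take all displacements small enough that each length and objective value below changes by less than $1/2$.

A **copy** of an example is a square in $Q$ whose terminals are exactly such a choice of points, scaled and translated so that the ring lies inside the square. Within a copy we measure lengths in the units of the example. In the next two lemmas, $H=F^*$.

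**Lemma 6** In a copy, every $T\in F^*$ that has a terminal in $K\setminus\{w\}$ has all its terminals in $K$.

**Proof:** Order the terminals of $T$ as $z_0,\dots,z_m$, followed by $z^*$ if present. Let $z$ be one of them, inside the ring and at distance at least $M$ from it. We claim that its neighbours in this order are within distance $20\mu$.

The path from $z$ to a neighbour has at most four edges. If one of them is longer than $5\mu$, take the first such edge and let $\sigma$ be its initial piece of length $5\mu$. One side of $\sigma$ contains $z$. The other contains a terminal of the copy or crosses the ring. Since the copy is connected by steps shorter than $5\mu$, the bottleneck test fails. This proves the claim.

Suppose that $T$ also has a terminal outside $K$. Then two consecutive terminals are $z\in K$ and $z'\notin K$. By the claim, both lie on the tail within $20\mu$ of $w$.

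If $|T|\ge3$, the claim gives three consecutive terminals on the tail. Both coordinates order these points in the same way. But three consecutive terminals of a Hwang tree are monotone in the direction of the spine and not monotone in the other direction, a contradiction.

If $|T|=2$, then $z\ne w$, so $w$ lies between $z$ and $z'$ on the tail. The horizontal edge of $T$ then forbids $w$. □

Let $R_0$ arise from $R$ by removing $K\setminus\{w\}$ from a number of disjoint copies. By Lemma 6, every tree of $F^*$ belongs to $R_0$ or to one block. The constraints (1.2) for these parts add up to (1.1), so all of them are tight. Conversely, feasible solutions for the parts combine to a feasible solution, because each block meets $R_0$ in one terminal.

Thus $P_{FST}$ and $LP_{FST}$ split into independent programs for the parts. Solutions of $LP_C$ can also be combined, by rooting each block at $w$. So $v(LP_C)$ is at most the sum of its values on the parts.

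**Lemma 7** On the block of a copy of Example 1, $v(LP_{FST})\le v(P_{FST})-9$. On the block of a copy of Example 2, $v(LP_C)\le v(LP_{FST})-3$.

**Proof:** We compute with the undisplaced points and account for the displacement at the end.

*Lower bounds.* For a set $S$ of classes, let $\tilde c(S)$ be the least length of a network connecting them, when movement along the forest is free. By Hanan's theorem [6], every $Z\subseteq K$ has an SMT in the integer grid. Let this tree use $\nu$ grid points outside $K$. Its length is then at least $|Z|-1+\nu$. Contracting the classes turns it into a connected graph with at most $\nu+4$ vertices, so

$$\nu\ge\tilde c(S_Z)-3, \tag{7}$$

where $S_Z$ is the set of classes met by $Z$.

In Example 1, a connected piece shorter than $5\mu$ can join different classes only near one hole. Joining two classes costs at least $2\mu$, and joining three costs at least $3\mu$. So connecting all four costs at least $5\mu$. Taking $Z=K$ in (7) gives

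$$v(P_{FST})\ge|K|-4+5\mu. \tag{8}$$

In Example 2, we show $\tilde c(S)\ge3\mu(|S|-1)$. If the frame is not used, joining two of $a_0,a_\pm$ costs $4\mu$ and joining all three costs $6\mu$. Otherwise it suffices to show that a connected piece joining $j$ of these points to the frame costs at least $3\mu j$. For $j\le2$ this follows from the bounding box.

For $j=3$, we may assume that the piece reaches a point $(x,0)$ with $x\le-4\mu$. Its horizontal length is then at least $6\mu$. If it meets every horizontal line with $0<y<\mu$ at least twice, its vertical length is at least $3\mu$. Otherwise one such line cuts it into two connected parts. The upper part contains $a_\pm$, and the lower part contains $a_0$ and $(x,0)$. Then the horizontal length is at least $8\mu$ and the vertical length at least $2\mu$. In both cases the total is at least $9\mu$.

By (7), every tree of the block therefore satisfies $c_T\ge|T|-1+(3\mu-3)(|S_T|-1)$. Subtracting (1.2) for the four classes from (1.1) gives $\sum_T(|S_T|-1)X_T\ge3$. Hence in Example 2,

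$$v(LP_{FST})\ge|K|-10+9\mu. \tag{9}$$

*Trees in $F^*$.* The edges of the forest belong to a minimum spanning tree of $R$, so they are in $F^*$ by Lemma 1. We also use the following Hwang trees.

- In Example 1: the star of length $3\mu$ on the tips of a hole, and the L-shaped trees of length $2\mu$ that join the upper tip to another tip of the same hole while avoiding the hole.
- In Example 2: the tree on $\{a_0,a_-,a_+\}$, and the two trees whose spine starts at a tip and whose legs lead to the nearer of $a_\pm$ and to $a_0$. Each has length $6\mu$.

Each such tree $T$ is an SMT of its own terminals. Add all terminals outside $K$ to the class of $w$. The edges of $T$ are shorter than the distance between any two classes, so a sequence violating the bottleneck test stays in one class. Consider any terminal whose distance from $T$ is less than the longest edge of $T$. Its class contains a terminal of $T$, and that terminal is at least as close to every point of $T$. A violation would thus put a terminal of $T$ at distance less than $|\sigma|$ from both sides of $\sigma$. This contradicts the minimality of $T$, so $T\in F^*$.

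*Upper bounds.* In Example 1, give value 1 to the forest edges and $1/2$ to the three stars. Then (1.1) holds. If $S$ meets $j$ classes, the forest contributes at most $|S|-j$ to (1.2). The stars contribute at most $j-1$, since one class lies in all three stars and each other class in exactly two, with different stars joining different triples of classes. So this solution is feasible, and it costs $|K|-4+4.5\mu$.

In Example 2, take $a_0$ as the root. Direct the three trees away from $a_0$, each with capacity $1/2$. Direct the class of the frame away from each of its two tips, each time with capacity $1/2$. Add up these capacities. Every other terminal receives a flow of $1/2$ through each of two of the three trees. The three trees share the vertical segment of length $\mu$ above $a_0$, where the capacity can be lowered from $3/2$ to 1. The resulting solution of $LP_C$ costs $|K|-4+8.5\mu$.

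Comparison with (8) and (9) gives the differences 10 and 4. The displacement reduces each by less than 1. □

A **branch-and-bound tree** is a binary tree in which each inner node fixes one variable $X_T$, to 0 in one child and to 1 in the other. At every leaf, $LP_{FST}$ with the fixings made must be infeasible or have value at least $v(P_{FST})$.

**Theorem 3** There is a constant $\delta>0$ such that, for $n$ independent uniform points in a square, the following hold with probability $1-e^{-\Omega(n)}$.

(a) For $H=F^*$, we have $v(LP_C)\le(1-\delta)\,v(LP_{FST})$.

(b) For $H=F^*$ and for $H=F$, we have $v(LP_{FST})\le(1-\delta)\,v(P_{FST})$, and every branch-and-bound tree has at least $2^{\delta n}$ leaves.

**Proof:** Take $\lfloor\sqrt n\rfloor^2$ disjoint unit squares in $Q$, and use one fixed scale for the examples. For large $n$, each square is a copy of a given example with probability bounded below by a positive constant. Moving one terminal changes the number of copies by at most 2. By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ copies of each example.

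For $F^*$, Lemma 7 and the decomposition show that both gaps are $\Omega(n)$. All three values are $O(n)$, since any $n$ points in $Q$ have a spanning tree of length $O(n)$. Passing from $F^*$ to $F$ preserves $v(P_{FST})$ and cannot increase $v(LP_{FST})$. This proves the inequalities.

Now let there be $t$ copies of Example 1. Each of their blocks has three integer solutions, one for each hole. Such a solution consists of the forest, the star at that hole, and an L-shaped tree attaching the remaining class. By (8), it exceeds the optimum of the block by at most 1.

Call the six variables of these stars and L-shaped trees essential. Each equals 1 in exactly one of the three solutions. On all other variables, the three solutions agree with each other and with the fractional solution of Lemma 7.

Choose one of the three solutions uniformly and independently in every such block. Complete the choice by a fixed optimal solution on the rest, and set all variables outside $F^*$ to zero. The resulting integer point satisfies the fixings of some leaf.

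This leaf must fix essential variables in more than $t/2$ blocks. Otherwise we could substitute the fractional solution in at least $t/2$ blocks without violating a fixing. That would give a feasible point of value at most $v(P_{FST})+t/2-9t/2$ in the units of the example, which is impossible at a leaf.

A fixing of an essential variable is satisfied with probability at most $2/3$. So each leaf is reached with probability at most $(2/3)^{t/2}$, and there are at least $(3/2)^{t/2}$ leaves. □

## 5 Concluding Remarks

For uniformly random points in the rectilinear plane, the generation phase takes linear expected time and leaves a hypergraph and a graph of linear expected size. The size bounds also hold for every generator that applies our test together with further ones. The constants are not meant to be sharp. Lemma 2 uses only part of the forbidden region and makes no use of the bottleneck test.

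The constant in Theorem 3 is extremely small, so the theorem is consistent with the experiments in [8]. It does not cover additional cutting planes, further pruning of FSTs, or decomposition. Our blocks hang on cut vertices, and a program that solves them separately is not slowed down by them.

Our proof does not extend to the Euclidean plane, where an FST can branch repeatedly and has no straight spine. Whether local tests leave a linear expected number of Euclidean FSTs remains open.
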